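# An Exponential Trade-Off between Size and Radius of Robust Feasibility of Uncertain Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a linear program can be shortened by means of auxiliary variables without losing its radius of robust feasibility. The data are normalized, and every inequality is subject to a full-dimensional compact convex uncertainty set. We measure the radius for the worst linear objective, which must come within a fixed fraction $\varepsilon<1/2$ of its range from the optimum. For each $\eta\in(0,1)$ there is $\delta>0$ such that the following holds with high probability for the symmetric convex hull of $m$ random sign vectors in $\mathbb R^n$, where $n^3\le m\le e^{\delta n}$. Every formulation with at most $e^{\delta n}$ inequalities has radius at most $nm^{\eta-1}$, whatever its uncertainty set. This is nearly tight. Under ball, cross-polytope or box uncertainty, and after rescaling the polytope, $O(m)$ inequalities give a radius $\Omega(1/m)$, whereas the facet description gives $\Omega(1/n)$. Shortening a program can therefore cost a factor exponential in the dimension. Explicit examples show losses exceeding any fixed power of the dimension.

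**Keywords** Uncertain linear program · Robust linear optimization · Radius of robust feasibility · Extended formulation · Random polytope

**Mathematics Subject Classification** 90C05 · 90C17 · 90C31 · 52B12

## 1 Introduction

The coefficients of a linear program are seldom known exactly, and the same feasible region can be written down in many ways. A region with a huge number of facets is often passed to a solver as the projection of a much shorter system with auxiliary variables, called an *extended formulation*. Equivalent systems need not respond equally well to errors in their coefficients.

Robust optimization [1] imposes each constraint for all data in an uncertainty set. The *radius of robust feasibility* is the supremum of the dilations of that set for which a solution survives. For balls it was computed in [2], following work on the distance to ill-posedness [3]. Chuong and Jeyakumar [4] found an exact formula for every compact convex set with the origin in its interior. Later work covers conic programs [5], as well as integer variables and constraints exempt from uncertainty [6]. These results concern the radius of a given system.

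Here we fix the feasible region and let the system vary: *how much of the radius must be given up to obtain a short formulation?* A formulation is meant for optimization, so we add the requirement that the objective come within a fraction $\varepsilon$ of its range from the optimum. We write $\rho_\varepsilon$ for the resulting radius, with normalized data and the worst objective.

The answer is that the loss can be almost as large as the size of the short formulation. Fix $\varepsilon<1/2$ and $\eta\in(0,1)$, and take a random sign polytope with $m$ pairs of vertices, $n^3\le m\le e^{\delta n}$. Under $\ell_q$ uncertainty, with the polytope suitably scaled, we show that with high probability the best radius attainable with $p$ inequalities satisfies
$$\frac{\varepsilon}{120\,m}\le\rho_\varepsilon\le\frac{n}{m^{1-\eta}}\qquad\text{for all}\quad 2m+2n\le p\le e^{\delta n}.$$
The facet description, in contrast, has radius at least $\varepsilon/(8n)$. The upper bound holds for all uncertainty sets allowed in [4]. The lower bound comes from a construction that applies to every polytope lying between two comparable balls.

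Lower bounds on the size of formulations, from Yannakakis [7] to the results for random polytopes in [8] and the recent ones in [9], concern sizes at which no formulation exists. Our bound concerns sizes at which formulations do exist. The closest result known to us is due to Faenza, Fiorini, Grappe and Tiwary [10]. They show that formulations of the spanning tree and perfect matching polytopes must be large if they come from communication protocols of small variance. Variance is a different quantity from the radius, and for spanning trees a variance linear in the number of nodes already permits polynomial size. The loss found here can be exponential in the dimension.

Our proof draws on several known ideas. Low-degree truncation in lower bounds for linear programs goes back to [11], and a truncated noise kernel is the separating matrix in [9]. We combine such a kernel with the sampling argument behind the margin bound for boosting [12], which is what lets us treat $p$ far larger than $m$. The constructions use the disjunctive formulation of Balas [13]. Rescaling a lift to control its coefficients also appears in [14].

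Section 2 proves the upper bounds for general uncertainty sets. Section 3 constructs formulations for balls, cross-polytopes and boxes and gives examples. A technical lemma is proved in the Appendix.

## 2 An Upper Bound for Radius of Robust Feasibility

We first fix notation. The support function of a set $C$ is $h_C(g):=\sup_{x\in C}g^\top x$. Let $\Omega:=\{-1,1\}^n$, with uniform measure $\mu$ and coordinatewise product $\circ$. A function on $\Omega$ has an expansion $f(u)=\sum_S\hat f(S)u^S$, where $u^S:=\prod_{l\in S}u_l$. For $0\le\tau\le1$, the noise operator $T_\tau f:=\sum_S\tau^{|S|}\hat f(S)u^S$ preserves nonnegativity. Norms of functions are taken with respect to $\mu$.

**Lemma 2.1** (Hypercontractivity; see [15, Chaps. 9, 10]) *For $f:\Omega\to\mathbb R$, $0\le\sigma\le1$ and $s\ge2$,*
$$\|T_\sigma f\|_2\le\|f\|_{1+\sigma^2},\qquad \|f\|_s^2\le\sum_S(s-1)^{|S|}\hat f(S)^2 .$$

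Let $P\subset\mathbb R^n$ be a polytope with nonempty interior. A *formulation* $F$ of $P$ of *size* $p$ consists of nominal data $(\bar a_j,\bar b_j)\in\mathbb R^{n+k}\times\mathbb R$, $j=1,\dots,p$, with $k\ge0$ arbitrary, and a compact convex set $Z\subset\mathbb R^{n+k+1}$ with $0\in\operatorname{int}Z$, such that
$$P=\{x:\ \exists y\in\mathbb R^k,\ \bar a_j^\top(x,y)\le\bar b_j,\ j=1,\dots,p\},\tag{1}$$
$$(-\bar a_j,-\bar b_j)\in Z,\qquad j=1,\dots,p.\tag{2}$$
Condition (2) fixes the scale and can always be met by multiplying the rows by positive numbers. Without it, one could inflate the radius at will.

As in [4], a point $z=(x,y)$ is *robust feasible at level* $\alpha\ge0$ if $a_j^\top z\le b_j$ for all $(a_j,b_j)\in(\bar a_j,\bar b_j)+\alpha Z$ and all $j$. In terms of the slacks $s_j(z):=\bar b_j-\bar a_j^\top z$, this is the first of the inequalities
$$\alpha\,h_Z(z,-1)\le s_j(z)\le h_Z(z,-1),\qquad j=1,\dots,p.\tag{3}$$
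The second holds for every $z$ by (2). Let $X_\alpha$ be the set of $x$-components of the points that are robust feasible at level $\alpha$. These sets are convex and shrink as $\alpha$ grows.

**Definition 2.1** (Radius at accuracy $\varepsilon$) For $0<\varepsilon\le1$, let $\rho_\varepsilon(F)$ be the supremum of all $\alpha\ge0$ such that, for every $c\in\mathbb R^n$, some $x\in X_\alpha$ satisfies
$$c^\top x\le(1-\varepsilon)\min_{x'\in P}c^\top x'+\varepsilon\max_{x'\in P}c^\top x'.\tag{4}$$

Thus $\rho_\varepsilon(F)$ is the infimum over $c$ of the radius of the system $F$ with the one additional constraint (4). That constraint is exempt from uncertainty here; Remark 3.1 shows that this choice is immaterial. The number $\rho_1(F)$ is the radius of $F$ in the sense of [4]. By (3), $\rho_\varepsilon(F)\le1$.

In the rest of this section, $0<\varepsilon<1/2$ and $\theta:=1/2-\varepsilon$. The next lemma removes both $Z$ and the auxiliary variables from the problem.

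**Lemma 2.2** *Let $F$ be a formulation of size $p$ of $P=\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}$, and let $0<\alpha<\rho_\varepsilon(F)$. Then there are $f_1,\dots,f_p\in[0,1]^m$ such that $\min_jf_j^\top w<-\alpha$ whenever $w\in\mathbb R^m$ and $g\in\mathbb R^n$ satisfy*
$$\theta\sum_{i=1}^mw_i\,g^\top v_i>\Big(2+\sum_{i=1}^mw_i\Big)h_P(g).\tag{5}$$

*Proof* Since $P=-P$, condition (4) gives $h_{X_\alpha}\ge2\theta h_P$. Hence $2\theta P\subset\operatorname{cl}X_\alpha$, and $\theta P\subset X_\alpha$ by convexity. Choose points $z_i=(\theta v_i,y_i)$ that are robust feasible at level $\alpha$. Let $R:=\max_ih_Z(z_i,-1)>0$ be attained at $i_0$, and put $f_{ji}:=s_j(z_i)/R$. By (3), $f_{ji}\in[0,1]$ and $s_j(z_{i_0})\ge\alpha R$.

Suppose that $f_j^\top w\ge-\alpha$ for all $j$. Set $z:=z_{i_0}+\sum_iw_iz_i$ and $t:=1+\sum_iw_i$. Then
$$t\bar b_j-\bar a_j^\top z=s_j(z_{i_0})+R\,f_j^\top w\ge0,\qquad j=1,\dots,p.$$
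By (1) and linear programming duality, there are $\pi_j\ge0$ with $\sum_j\pi_j\bar a_j=(g,0)$ and $\sum_j\pi_j\bar b_j=h_P(g)$. Combining the inequalities with these multipliers gives
$$\theta g^\top v_{i_0}+\theta\sum_iw_i\,g^\top v_i\le t\,h_P(g).$$
As $-\theta g^\top v_{i_0}\le h_P(g)$, inequality (5) fails. □

The weights $w$ will come from the following kernel.

**Lemma 2.3** *Let $\beta\in(0,1)$. There are $\delta>0$ and $n_0$, depending only on $\theta$ and $\beta$, such that for $n\ge n_0$ and $n\le m\le e^{\delta n}$ there is a function $\psi:\Omega\to[-m^\beta,m^\beta]$ with these properties:*

(i) *$\mathbb E\,\psi(u)\le3$ and $\theta\,\mathbb E\big[\psi(u)\sum_lu_l\big]\ge15\sqrt{n\ln m}$ for uniform $u\in\Omega$;*

(ii) *for every $A\subset\Omega$ with $\mu(A)\ge e^{-2\delta n}$, the function $\Psi_A(v):=|A|^{-1}\sum_{g\in A}\psi(g\circ v)$ satisfies $\mu\{\Psi_A<1/2\}\le4/m$.*

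*Proof* See the Appendix. □

We can now prove the main result. In it, $B_2$ is the Euclidean unit ball.

**Theorem 2.1** (Radius bound for short formulations) *Let $\varepsilon\in(0,1/2)$ and $\eta\in(0,1)$. There are $\delta>0$ and $n_1$ such that the following holds for $n\ge n_1$ and $n^3\le m\le e^{\delta n}$. Let $v_1,\dots,v_m$ be independent and uniform in $\Omega$, and let $P:=\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}$. With probability at least $1-2/n$, we have $\frac12B_2\subset P$, and every formulation $F$ of $P$ of size at most $e^{\delta n}$ satisfies*
$$\rho_\varepsilon(F)\le n\,m^{\eta-1}.\tag{6}$$

*Proof* Take $\delta$ and $\psi$ from Lemma 2.3 with $\beta:=\eta/4$. Put $H:=m^\beta$, $\lambda:=\ln m$ and $w_i(g):=\psi(g\circ v_i)/m$. We establish three properties of the sample, none of which refers to $F$, and then deduce (6).

*Step 1: $P$ contains a ball.* The matrix $V:=m^{-1}\sum_iv_iv_i^\top$ satisfies $\mathbb E\|V-I\|_F^2=n(n-1)/m\le1/n$. So, except with probability $16/(9n)$, we have $\|V-I\|_F\le3/4$. Then $h_P(c)^2\ge c^\top Vc\ge\|c\|_2^2/4$ for all $c$, that is, $\frac12B_2\subset P$.

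*Step 2: at least half of all $g\in\Omega$ satisfy (5) with $w=w(g)$.* For fixed $g$, the points $g\circ v_i$ are independent and uniform. The sums $\sum_iw_i(g)$ and $\sum_iw_i(g)g^\top v_i$ have variances at most $H^2/m$ and $H^2n/m$, respectively. By Lemma 2.3(i) and Chebyshev's inequality, each of the inequalities
$$\sum_iw_i(g)\le4,\qquad\theta\sum_iw_i(g)\,g^\top v_i\ge15\sqrt{n\lambda}-\sqrt n\ge14\sqrt{n\lambda}$$
fails with probability at most $H^2/m$. By Hoeffding's inequality, $h_P(g)\le2\sqrt{n\lambda}$ fails with probability at most $2/m$. These three inequalities imply (5). By Markov's inequality, the claim of this step fails with probability at most $8H^2/m\le8n^{-3/2}$.

*Step 3: each $\Psi_A$ is negative at few sample points.* Let $N:=\lceil32H^2\lambda\rceil$ and $I_A:=\{i:\Psi_A(v_i)<0\}$. We claim that, except with probability $e^62^{-nN}$,
$$|I_A|\le2nN+6\qquad\text{for all }A\subset\Omega\text{ with }\mu(A)\ge e^{-2\delta n}.\tag{7}$$
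For $\Gamma=(g_1,\dots,g_N)\in\Omega^N$, define
$$Y_\Gamma:=\Big\{v\in\Omega:\ \frac1N\sum_{l=1}^N\psi(g_l\circ v)<\frac14\Big\}.$$
Call $\Gamma$ *admissible* if $\mu(Y_\Gamma)\le6/m$. This notion does not depend on the sample. For admissible $\Gamma$, the number $n_\Gamma:=|\{i:v_i\in Y_\Gamma\}|$ satisfies $\mathbb E\,2^{n_\Gamma}\le(1+6/m)^m\le e^6$. There are at most $2^{nN}$ admissible tuples. Hence, except with probability $e^62^{-nN}$, all of them have $n_\Gamma\le2nN$.

Fix a sample with this property and a set $A$ as in (7). Draw the entries of $\Gamma$ independently and uniformly from $A$. By Hoeffding's inequality, a point with $\Psi_A(v)\ge1/2$ lies in $Y_\Gamma$ with probability at most $e^{-N/(32H^2)}\le1/m$. Likewise, a point with $\Psi_A(v)<0$ lies outside $Y_\Gamma$ with probability at most $1/m$. Together with Lemma 2.3(ii), this gives
$$\mathbb E_\Gamma\big[m\,\mu(Y_\Gamma)+|\{i\in I_A:v_i\notin Y_\Gamma\}|\big]\le(4+1)+1=6.$$
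For some $\Gamma$ the bracket is at most $6$. This $\Gamma$ is admissible, and $|I_A|\le n_\Gamma+6$. So (7) holds.

*Step 4: conclusion.* For large $n$, all three properties hold with probability at least $1-2/n$. Assume that they do. Let $F$ have size $p\le e^{\delta n}$, let $0<\alpha<\rho_\varepsilon(F)$, and take $f_1,\dots,f_p$ from Lemma 2.2. By Step 2, there is an index $j$ for which $A:=\{g\in\Omega:f_j^\top w(g)<-\alpha\}$ has measure at least $1/(2p)\ge e^{-2\delta n}$. Averaging over $g\in A$, we obtain
$$-\alpha>\frac1m\sum_if_{ji}\Psi_A(v_i)\ge-\frac{H|I_A|}{m}.$$
By (7), $\alpha\le72\,nH^3\lambda/m$. This is at most $nm^{\eta-1}$ once $72\ln m\le m^{\eta/4}$, which holds for large $n$. □

For nearly orthogonal vertices, a linear kernel suffices. It gives a deterministic bound that is sharper, but valid for a smaller range of sizes. The argument is a one-sided version of the classical estimate of the type 2 constant of $\ell_\infty^p$.

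**Proposition 2.1** (Radius bound for nearly orthogonal vertices) *Let $v_1,\dots,v_m$ be Euclidean unit vectors spanning $\mathbb R^n$, with $|v_i^\top v_l|\le\nu$ for $i\ne l$. Let $F$ be a formulation of size $p$ of $\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}$, and put*
$$\Lambda:=(48/\theta)^2\ln(20p)\ln(20m).$$
*If $\Lambda\nu\le1$, then $\rho_\varepsilon(F)\le\Lambda/m$.*

*Proof* We may assume that $\Lambda<m$. Let $0<\alpha<\rho_\varepsilon(F)$, and take $f_1,\dots,f_p$ from Lemma 2.2. Put $t:=\sqrt{2\ln(20p)}$, $h:=\sqrt{2\ln(20m)}$ and $L:=12h/\theta$, so that $\Lambda=4t^2L^2$. For a standard Gaussian vector $g$, set $\xi_i:=g^\top v_i$ and $w_i:=(1+L\xi_i)/m$.

If $f\in[0,1]^m$ has average entry $\bar f$, then $f^\top w$ is Gaussian with mean $\bar f$ and variance at most $L^2(\bar f/m+\nu\bar f^2)$. Note that $tL\sqrt\nu\le1/2$ and $tL/\sqrt m\le1/2$. Apply the Gaussian tail bound to $f_1,\dots,f_p$ and to the all-ones vector. Except with probability $(p+1)e^{-t^2/2}\le1/10$, we get $\sum_iw_i\le2$ and
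$$f_j^\top w\ge\frac{\bar f_j}2-tL\sqrt{\bar f_j/m}\ge-\frac{t^2L^2}{2m}\ge-\frac\Lambda m,\qquad j=1,\dots,p.$$
Also $\max_i|\xi_i|\le h$, except with probability $1/10$. Finally, $m^{-1}\sum_i\xi_i^2$ has mean $1$ and variance at most $2(1/m+\nu^2)\le4/\Lambda$. So it is at least $1/2$, except with probability $16/\Lambda\le1/10$.

Choose $g$ with all these properties. Then $\theta\sum_iw_i\xi_i\ge\theta(L/2-h)>4h$, which gives (5). Lemma 2.2 yields $\alpha<\Lambda/m$. □

**Remark 2.1** The proof of Lemma 2.2 is unchanged, apart from free multipliers, if $F$ also contains linear equations that are exempt from uncertainty and not counted in its size. Both upper bounds therefore cover such formulations. On the other hand, we do use that $0\in\operatorname{int}Z$ and that every inequality of $F$ is uncertain. Nothing is claimed for models in which sign constraints or zero coefficients are certain.

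## 3 Nearly Optimal Formulations for Ball, Polytopic and Box Uncertainty

Let $1\le q\le\infty$, and let $q^*$ be the conjugate exponent. We call $F$ an *$\ell_q$-formulation* if $Z$ is the unit ball of $\ell_q$. The values $q=2,1,\infty$ give the ball, the cross-polytope and the box of [4].

Here $h_Z(z,-1)=\|(z,1)\|_{q^*}$, and we shall use (3) in the following way. Suppose that all rows of a system, right-hand sides included, have $\ell_q$-norm at most $C$, and that all slacks at $z$ are at least $\sigma$. After the system is divided by $C$, condition (2) holds and $z$ is robust feasible at level
$$\frac{\sigma}{C\,\|(z,1)\|_{q^*}}.\tag{8}$$
Let $B$ be the unit ball of $\ell_{q^*}$ in $\mathbb R^n$.

**Theorem 3.1** (Attainable radii) *Let $rB\subset P\subset B$ with $r>0$, suppose that the polytope $P$ has a formulation of size $m$, and let $0<\varepsilon\le1$.*

(i) *The facet description of $P$, suitably scaled, is an $\ell_q$-formulation with $\rho_\varepsilon\ge\varepsilon r/4$.*

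(ii) *There is an $\ell_q$-formulation of size at most $m+2n$ with*
$$\rho_\varepsilon\ge\frac{\varepsilon}{12m+48n^2/r}.$$

(iii) *There is an $\ell_q$-formulation of size at most $m+2n$ with $\rho_1\ge r/(3n)$.*

(iv) *If $P=-P$ and $\varepsilon<1/2$, there is an $\ell_q$-formulation of size at most $m+(3/\varepsilon)^n$ with $\rho_\varepsilon\ge\varepsilon r/5$.*

*Proof* Given $c$, let $\hat x$ minimize $c^\top x$ over $P$. Every point of $(1-\varepsilon)\hat x+\varepsilon P$ satisfies (4).

(i) Write the facet inequalities as $a^\top x\le1$. Then $\|a\|_q\le1/r$, so the rows have norm at most $2/r$. At $x=(1-\varepsilon)\hat x$, all slacks are at least $\varepsilon$ and $\|(x,1)\|_{q^*}\le2$. Now apply (8).

The other three parts start from a common system. By [10, Theorem 1 and Lemma 1], $P$ is an affine image of a bounded polyhedron $Q$ with at most $m$ facets. We may assume that there are exactly $m$. Work in the affine hull of $Q$, and place the origin at the maximizer of the sum of the logarithms of the slacks. Then
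$$Q=\{y:d_j^\top y\le1,\ j=1,\dots,m\},\qquad\sum_jd_j=0,\qquad P=x_0+MQ,$$
for a matrix $M$ and a point $x_0\in P$. For a polytope $W=\{x:u_l^\top x\le1\text{ for all }l\}\subset P$, consider the system
$$d_j^\top y-t\le0\quad\text{for all }j,\qquad u_l^\top(x-tx_0-My)+t\le1\quad\text{for all }l.\tag{9}$$
Since $Q$ and $W$ are bounded, (9) says that $0\le t\le1$, $y\in tQ$ and $x-tx_0-My\in(1-t)W$. Its projection is therefore $\operatorname{conv}(P\cup W)=P$.

(ii) Let $W$ be the cube with normals $u_l=\pm(n/r)e_l$, which lies in $rB$. Put $p:=m+2n$, and let $G$ be the matrix of the coefficients of $(y,t)$ in (9). At any solution of (9), we have $\sum_j|d_j^\top y-t|=mt$ and $tx_0+My\in B$. Hence
$$\|G(y,t)\|_1\le m+2n(n/r+1)\le L:=m+4n^2/r.$$
We replace $G(y,t)$ by $G'y'$, where $G'$ has the same range as $G$. This leaves the projection unchanged. Let $\Pi$ be the orthogonal projector of $\mathbb R^p$ onto that range.

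If $q\ge2$, take $G':=L\Pi$, and associate with a solution of (9) the vector $y':=G(y,t)/L$. If $q<2$, let $S$ consist of $p$ rows of a Hadamard matrix of order $J\ge p$, so that $SS^\top=JI$, and take
$$G':=LJ^{-1/q}\,\Pi S,\qquad y':=L^{-1}J^{-1/q^*}S^\top G(y,t).$$
In both cases $G'y'=G(y,t)$, and $\|y'\|_{q^*}\le\|G(y,t)\|_1/L\le1$. The rows of $G'$ have $\ell_q$-norm at most $L$. For $q\ge2$ this is clear, and for $q<2$ it follows from
$$J^{-1/q}\|S^\top\Pi e_j\|_q\le J^{-1/2}\|S^\top\Pi e_j\|_2=\|\Pi e_j\|_2\le1.$$
Thus the rows of the new system have norm at most $n/r+L+1\le2L$.

Write $\hat x=x_0+M\hat y$ with $\hat y\in Q$. All slacks of (9) equal $1/2$ at $(x_0/2,0,1/2)$. They are therefore at least $\varepsilon/2$ at
$$(x,y,t):=(1-\varepsilon)(\hat x,\hat y,1)+\varepsilon(x_0/2,0,1/2).$$
This $x$ satisfies (4), and $\|(x,y',1)\|_{q^*}\le3$. By (8), $\rho_\varepsilon\ge\varepsilon/(12L)$.

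(iii) Substitute $y=\gamma^2y'$ and $t=\gamma+\gamma^2t'$ in (9), where $\gamma>0$, and divide the first group of inequalities by $\gamma$. The projection is still $P$. As $\gamma\to0$, the data converge to those of the inequalities $0\le1$ and $u_l^\top x\le1$. Let $W$ be the cube of part (ii). The limiting rows have norm at most $2n/r$, and the limiting slacks at the origin equal $1$. For small $\gamma$, (8) gives $\rho_1\ge r/(3n)$.

(iv) By the usual volume argument, the polar body $P^\circ$ contains an $\varepsilon$-net $\{u_l'\}$, in its own norm, with at most $(3/\varepsilon)^n$ points. With $u_l:=u_l'/(1-\varepsilon)$ we get $(1-\varepsilon)P\subset W\subset P$. Use the substitution of part (iii). The limiting rows have norm at most $2/(r(1-\varepsilon))$. The point $x=(1-2\varepsilon)\hat x$ satisfies (4), and with $(y',t')=0$ its limiting slacks are at least $\varepsilon/(1-\varepsilon)$. The convergence is uniform in $\hat x\in P$, so (8) gives $\rho_\varepsilon\ge\varepsilon r/5$ for small $\gamma$. □

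Part (iii) explains why the objective enters Definition 2.1. A short formulation can always protect a single central point, at a cost of order at most $n/r$. The exponential loss concerns the points that an optimizer wants to reach.

**Remark 3.1** Suppose that (4), with $c\ne0$, is scaled to unit norm and made uncertain like the other constraints. The radius is then exactly the one defined in [4]. It can only decrease, so the upper bounds of Section 2 persist.

Parts (i), (ii) and (iv) also persist, with $\varepsilon/2$ in place of $\varepsilon$ in the bounds and in the size. Indeed, before scaling, the row (4) has norm at most $2\|c\|_q$. The points constructed for $\varepsilon/2$ leave it a slack of at least $\varepsilon r\|c\|_q$, and they have $\|(z,1)\|_{q^*}\le3$. They therefore satisfy it robustly at level $\varepsilon r/6$, which exceeds all three bounds.

Combining the two theorems gives the trade-off announced in the Introduction.

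**Corollary 3.1** (Trade-off for random polytopes) *In the setting of Theorem 2.1, let $P':=n^{-1/q^*}P$. Let $\rho^*(p)$ be the supremum of $\rho_\varepsilon(F)$ over the $\ell_q$-formulations of $P'$ of size at most $p$. With probability at least $1-2/n$, the facet description of $P'$ has $\rho_\varepsilon\ge\varepsilon/(8n)$, and*
$$\frac{\varepsilon}{120\,m}\le\rho^*(p)\le\frac n{m^{1-\eta}}\qquad\text{if }\ 2m+2n\le p\le e^{\delta n},$$
$$\rho^*(p)\ge\frac\varepsilon{10\,n}\qquad\text{if }\ p\ge2m+(3/\varepsilon)^n.$$

*Proof* Rescaling $x$, and transforming $Z$ accordingly, turns a formulation of $P'$ into one of $P$ with the same $\rho_\varepsilon$. So (6) applies to $P'$. From $\frac12B_2\subset P\subset[-1,1]^n$ and $\|x\|_2\le n^{1/q}\|x\|_{q^*}$, we get $\frac1{2n}B\subset P'\subset B$. Moreover, $P'$ is an image of a simplex with $2m$ facets. Apply Theorem 3.1 with $r=1/(2n)$, noting that $24m+96n^3\le120m$. □

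In particular, fix $K\ge2$ and take $\eta=1/2$ and $m=\lfloor e^{\delta n/K}\rfloor$. Then $P'$ has a formulation of size $2m$, but every formulation of size up to $m^K$ has $\rho_\varepsilon\le e^{-\Omega(n)}$. The last inequality of the corollary shows that the threshold $e^{\delta n}$ is optimal up to the value of $\delta$.

We finish with two explicit examples, in which $\varepsilon<1/2$ is fixed.

**Example 3.1** (The $\ell_1$-ball with box uncertainty) Let $q=\infty$ and $P=\{x:\|x\|_1\le1\}$. The $2^n$ facet inequalities give $\rho_\varepsilon\ge\varepsilon/4$. The textbook formulation is
$$-y_i\le x_i\le y_i\quad(i=1,\dots,n),\qquad\sum_iy_i\le1.$$
At $x=(1-2\varepsilon)\hat x$ and $y_i=|x_i|+\varepsilon/n$, all its slacks are at least $\varepsilon/n$, and $\|(x,y,1)\|_1\le3$. So it has $\rho_\varepsilon\ge\varepsilon/(3n)$.

Proposition 2.1, with $v_i=e_i$ and $\nu=0$, shows that every formulation of polynomial size has $\rho_\varepsilon=O(\ln^2n/n)$. Among these, the textbook formulation is optimal up to a factor $O(\ln^2n)$.

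**Example 3.2** (An arbitrary polynomial loss with ball uncertainty) Let $q=2$ and fix an integer $d\ge5$. Let $\ell\ge d^2$ be prime and $n:=\ell^2$. As in [16], for each polynomial of degree less than $d$ over $\mathbb F_\ell$, take the indicator vector of its graph divided by $\sqrt\ell$. Add the $n$ coordinate vectors. This gives $m=n^{d/2}+n$ unit vectors with
$$\nu\le\max\{(d-1)/\ell,\ \ell^{-1/2}\}=n^{-1/4}.$$
Their symmetric convex hull $P$ satisfies $n^{-1/2}B_2\subset P\subset B_2$.

By Theorem 3.1, the facet description has $\rho_\varepsilon\ge\varepsilon/(4\sqrt n)$, and a formulation of size $O(n^{d/2})$ has $\rho_\varepsilon=\Omega(n^{-d/2})$. By Proposition 2.1, every formulation of polynomial size has $\rho_\varepsilon=O(n^{-d/2}\ln^2n)$.

## 4 Conclusions

We have studied the radius of robust feasibility as a function of the formulation, for normalized data and with the objective required to reach a fixed accuracy $\varepsilon<1/2$. For random sign polytopes with $m$ pairs of vertices, $n^3\le m\le e^{\delta n}$, no formulation of size up to $e^{\delta n}$ has a radius larger than $nm^{\eta-1}$, for any admissible uncertainty set. Under ball, cross-polytope and box uncertainty, $O(m)$ inequalities attain this bound up to a factor $O(nm^\eta)$, while the facet description can be exponentially more robust. We do not know whether semidefinite formulations suffer a comparable loss.

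## Appendix

*Proof of Lemma 2.3* Put $K:=16/\theta$ and $s:=2+4/\beta$. Choose $\gamma\in(0,1)$ so small that $\gamma\ln(esK^2/\gamma)\le\beta/2$, and let $\delta:=e^{-4/\gamma}/(2K^2)$. With $\lambda:=\ln m\le\delta n$, define
$$D:=\gamma\lambda,\qquad\sigma:=\sqrt{\frac{\lambda}{2\delta n}},\qquad\tau:=K\sqrt{\frac\lambda n}.$$
Then $\sigma<1$ and $\tau=e^{-2/\gamma}\sigma$. Take $n_0$ so large that $D\ge1$ and $1+m^{\beta/4}\le m^{\beta/2}$ for all $m\ge n_0$. Define
$$\psi_1(u):=\sum_{|S|\le D}\tau^{|S|}u^S,\qquad\psi_0:=1+\psi_1,$$
and let $\psi(u)$ be the point of $[-m^\beta,m^\beta]$ nearest to $\psi_0(u)$.

We first show that this clipping changes little. For $x\ge D$ we have $\sum_{k\le D}x^k/k!\le(x/D)^D\sum_kD^k/k!=(ex/D)^D$. Hence Lemma 2.1 gives
$$\|\psi_1\|_s^2\le\sum_{k\le D}\binom nk(s\tau^2)^k\le\sum_{k\le D}\frac{(sK^2\lambda)^k}{k!}\le\Big(\frac{esK^2}\gamma\Big)^{\gamma\lambda}\le m^{\beta/2}.$$
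Thus $\|\psi_0\|_s\le m^{\beta/2}$, and
$$\mathbb E|\psi_0-\psi|\le m^{\beta(1-s)}\,\mathbb E|\psi_0|^s\le m^{\beta-\beta s/2}=m^{-2}.\tag{10}$$

We have $\mathbb E\psi_0=2$ and $\mathbb E[\psi_0(u)\sum_lu_l]=\tau n=(16/\theta)\sqrt{n\lambda}$. By (10), replacing $\psi_0$ by $\psi$ changes these numbers by at most $m^{-2}$ and $nm^{-2}$, respectively. This proves (i).

For (ii), let $\varphi:=\mathbf 1_A/\mu(A)$. Then
$$\frac1{|A|}\sum_{g\in A}\psi_1(g\circ v)=T_\tau\varphi(v)-R(v),\qquad R(v):=\sum_{|S|>D}\tau^{|S|}\hat\varphi(S)v^S.$$
By Parseval's identity and Lemma 2.1,
$$\|R\|_2\le(\tau/\sigma)^D\|T_\sigma\varphi\|_2\le e^{-2\lambda}\mu(A)^{-\sigma^2/(1+\sigma^2)}\le e^{-2\lambda}e^{2\delta n\sigma^2}=\frac1m.$$
Since $T_\tau\varphi\ge0$, we obtain $\Psi_A\ge1-\Delta$, where
$$\Delta(v):=|R(v)|+\frac1{|A|}\sum_{g\in A}|\psi_0-\psi|(g\circ v).$$
By (10), $\mathbb E\Delta\le1/m+1/m^2\le2/m$. Markov's inequality now gives $\mu\{\Psi_A<1/2\}\le4/m$. □

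## References

1. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
2. Goberna, M.A., Jeyakumar, V., Li, G., Vicente-Pérez, J.: Robust solutions to multi-objective linear programs with uncertain data. Eur. J. Oper. Res. **242**, 730–743 (2015)
3. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems. Math. Program. **103**, 95–126 (2005)
4. Chuong, T.D., Jeyakumar, V.: An exact formula for radius of robust feasibility of uncertain linear programs. J. Optim. Theory Appl. **173**, 203–226 (2017)
5. Goberna, M.A., Jeyakumar, V., Li, G.: Calculating radius of robust feasibility of uncertain linear conic programs via semi-definite programs. J. Optim. Theory Appl. **189**, 597–622 (2021)
6. Liers, F., Schewe, L., Thürauf, J.: Radius of robust feasibility for mixed-integer problems. INFORMS J. Comput. **34**, 243–261 (2022)
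7. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
8. Litvak, A.E., Rudelson, M., Tomczak-Jaegermann, N.: On approximation by projections of polytopes with few facets. Isr. J. Math. **203**, 141–160 (2014)
9. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
10. Faenza, Y., Fiorini, S., Grappe, R., Tiwary, H.R.: Extended formulations, nonnegative factorizations, and randomized communication protocols. Math. Program. **153**, 75–94 (2015). Numbering as in arXiv:1105.4127
11. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**, Article 34 (2016)
12. Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Stat. **26**, 1651–1686 (1998)
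13. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
14. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)
15. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, New York (2014)
16. DeVore, R.A.: Deterministic constructions of compressed sensing matrices. J. Complex. **23**, 918–925 (2007)
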